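# A Short Proof of SlimFL Convergence via Coordinate-Wise Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slimmable federated learning (SlimFL) trains a width-adjustable neural network over wireless links that may deliver only part of each local model. Yun et al. proved an explicit $O(1/t)$ bound on its optimality gap. Their proof estimates the effects of segments, devices, and widths separately. We observe that, on any one coordinate, these three operations form a single weighted average. One use of Jensen's inequality therefore replaces the variance analysis. The rest of the proof is one subtraction of the hypotheses and a one-line induction. The argument is self-contained and proves the original theorem under the original hypotheses, with a noise constant at most half as large.

## I. Introduction

### A. Background and Motivation

In federated learning (FL), devices with different energy budgets and channels must train a common model. SlimFL [1], [2] accommodates these differences with a slimmable neural network (SNN), whose parameters are split into a left-half (LH) and a right-half (RH) segment. Each device mixes the gradients of a half-width and a full-width model. It then uploads both segments by superposition coding, and the server averages the segments that it can decode.

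The main theoretical result on SlimFL is the convergence bound [1, Theorem 1]. The binary masks that appear in both training and aggregation are identified there as a principal obstacle. This obstacle disappears when the update is read one coordinate at a time, because the aggregation masks then only specify which devices are being averaged.

### B. Contributions

- We bound the global gradient variance in one step (see **Lemma 1**), without assuming independence between devices or widths.
- We derive the per-round progress directly from the definitions of smoothness and strong convexity (see **Lemma 2**). No separate lemma comparing the gradient norm with the optimality gap is needed.
- We recover [1, Theorem 1] for every round, with the same learning rate and a smaller constant (see **Theorem 1**).

The individual tools are classical and are credited in Sec. II. Our contribution is the shorter route through them and the resulting constant.

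### C. Organization

Sec. II reviews earlier proofs, and Sec. III recalls the SlimFL update. Sec. IV states and discusses the results, and Sec. V concludes. The whole proof is in the Appendix. Table I collects the notation.

**Table I. List of Notations**

| Symbol | Description |
|---|---|
| $K$ | Number of devices |
| $\theta_t$, $\eta_t$ | Global model and learning rate in round $t\ge1$ |
| $\zeta_t^k$ | Batch of device $k$ in round $t$ |
| $\Xi_1$, $\Xi_2$ | Half-width mask and all-ones mask |
| $w_1$, $w_2$ | Positive training weights with $w_1+w_2=1$ |
| $p_1\ge p_2>0$ | Decoding probabilities of the LH and RH segments |
| $x[j]$, $\odot$ | Coordinate $j$ of $x$, and the element-wise product |

## II. Related Work

### A. Federated Learning with Partial Models

The closest work is the proof in [1] and its conference version [2]. It adapts the FedAvg analysis of Li et al. [3], and we know of no later simplification of it. We keep its outline of a variance bound, a one-round recursion, and an induction.

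Zhou et al. [4] analyze FL with reduced local models by grouping parameters according to the devices that hold them. Their bounds depend on the least number of devices covering any parameter. Lemma 1 uses this idea, with coverage $Kp_2$, and absorbs the width weights into the same average. Their variance estimate [4, Lemma 3] does not apply directly, since it needs either independent samples or an assumed bound on the aggregated noise.

### B. Stochastic Gradient Descent

Given a variance bound, there are two standard routes to an $O(1/t)$ rate. One tracks the distance to the optimum and uses $\|\nabla F\|^2\le2L(F-F^*)$, as in [1], [3], [5]. The other tracks function values and uses the Polyak–Łojasiewicz (PL) inequality $\|\nabla F\|^2\ge2\mu(F-F^*)$, as in [6, Theorem 4.7] and [7, Appendix C]. Combining the second route with [1, Lemma 1] gives the shortest earlier argument that we know for the theorem.

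We use instead the three-point argument from deterministic gradient methods [8, Ch. 10]. The resulting recursion is of the type studied by Chung [9]. Bounding its solution by a multiple of the step size is customary in stochastic approximation [10]. None of these results is assumed below.

## III. Local Training and Global Model Aggregation

### A. Superposition Training

In round $t$, device $k$ forms the local model $\theta_t-\eta_tg_t^k$, where

$$
g_t^k=\sum_{i=1}^2w_i\nabla F^k(\theta_t\odot\Xi_i,\zeta_t^k)\tag{1}
$$

and $F^k$ is its loss. The appendix of [1] also multiplies the $i$-th summand by $\Xi_i$. Our proof covers both versions.

### B. Aggregation after Successive Decoding

Let $\mathsf D_1\supseteq\mathsf D_2$ be the sets of devices whose LH and RH segments, respectively, are decoded in round $t$. They are denoted by $\mathsf H\cup\mathsf F$ and $\mathsf F$ in [1]. The global update analyzed there is $\theta_{t+1}=\theta_t-\eta_tf_t$, where

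$$
f_t=\frac1{Kp_1}\sum_{k\in\mathsf D_1}g_t^k\odot\Xi_1+\frac1{Kp_2}\sum_{k\in\mathsf D_2}g_t^k\odot(\Xi_2-\Xi_1).\tag{2}
$$

## IV. SlimFL Convergence Analysis

### A. Assumptions

We work in the model of [1, Sec. V]. Let $\mathbb E_t$ denote expectation over the batches of round $t$, given the past and the decoded sets, and put $\bar f_t=\mathbb E_tf_t$. The model consists of the following conventions.

1. The downlink is error-free, each round has one local step, and the distillation loss is identified with the ordinary loss. These are built into (1) and (2).
2. The decoded sets have sizes $|\mathsf D_i|=Kp_i$.
3. The objective $F$ is specified through the mean update, so that $\bar f_t=\nabla F(\theta_t)$.

The second convention is used in [1] to derive (2), and the third is used to prove [1, Lemma 2].

### B. Convergence Analysis

Set $\mathsf D(j)=\mathsf D_1$ if coordinate $j$ belongs to the LH segment, and $\mathsf D(j)=\mathsf D_2$ otherwise. Then (2) reads

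$$
f_t[j]=\frac1{|\mathsf D(j)|}\sum_{k\in\mathsf D(j)}g_t^k[j],\qquad|\mathsf D(j)|\ge Kp_2.\tag{3}
$$

The following hypotheses are those of [1], except that we do not need the first two for the local losses.

**Assumption 1 ($L$-smoothness).** For all $x,y$,
$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2.$$

**Assumption 2 ($\mu$-strong convexity).** There is $\mu>0$ such that, for all $x,y$,
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac\mu2\|y-x\|^2.$$

**Assumption 3 (Bounded local gradient variance).** For all $k$, $t$, and $\theta$, with $\nabla\bar F^k(\theta)=\mathbb E_t\nabla F^k(\theta,\zeta_t^k)$,
$$\mathbb E_t\|\nabla F^k(\theta,\zeta_t^k)-\nabla\bar F^k(\theta)\|^2\le\sigma_k^2.$$

In particular, $\mu\le L$ and $F$ has a unique minimizer $\theta^*$. Write

$$
F^*=F(\theta^*),\qquad\Delta_t=\mathbb E\|\theta_t-\theta^*\|^2,\qquad\delta=\frac1K\sum_{k=1}^K\sigma_k^2,\qquad V=\frac\delta{p_2}.
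$$

The next two lemmas are proved in Appendices A and B.

**Lemma 1 (Global gradient variance).** *Under Assumption 3, $\mathbb E_t\|f_t-\bar f_t\|^2\le V$.*

**Lemma 2 (Per-round progress).** *Under Assumptions 1–3, if $0<\eta_t\le1/L$, then*
$$\Delta_{t+1}\le(1-\mu\eta_t)\Delta_t+\eta_t^2V.$$

Appendix C deduces the main result.

**Theorem 1 (SlimFL convergence).** *Let Assumptions 1–3 hold, and let $\eta_t=2/(\mu t+2L-\mu)$. Then, for every $t\ge1$,*

$$
\mathbb E[F(\theta_t)]-F^*\le\frac L\mu\cdot\frac{\mu L\Delta_1+2V}{\mu t+2L-\mu}.\tag{4}
$$

*In particular, $\mathbb E[F(\theta_t)]\to F^*$ whenever $\Delta_1$ is finite.*

The statement of [1, Theorem 1] is (4) with $V$ replaced by

$$
B=4\delta\Big(\frac1{p_1}+\frac1{p_2}\Big)(w_1^2+w_2^2).
$$

Since $w_1^2+w_2^2\ge\frac12$, we have $V\le B/2$. Hence (4) implies the original theorem.

### C. Insights from the Analysis

*1) Steps removed.* Table II compares the three proofs.

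**Table II. Ingredients of the Proofs**

| Stage | Proof in [1] | [1, Lemma 1] with [6] | This paper |
|---|---|---|---|
| Variance | Cauchy–Schwarz over segments, devices, and widths | Same as [1] | One Jensen inequality |
| Auxiliary gradient bound | Upper bound by the optimality gap | PL inequality | None |
| Induction | Shifted index and a maximum of two constants, later relaxed to a sum | Same as [1] | One line, giving the final constant directly |

*2) Sharpness of the noise constant.* For the update (1), Lemma 1 is sharp for all weights and all admissible $p_1,p_2$. To see this, fix the decoded sets and an RH coordinate $j$. Give every device the loss $\frac12\|\theta\|^2$, and add $\zeta\theta[j]$ for the devices in $\mathsf D_2$, where $\zeta$ is a uniform random sign that they share. Then $\delta=p_2$, and the variance of $f_t$ is $1=V$. The dependence of $B$ on $p_1$ and $w_i$ thus comes from estimating the three averages separately.

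*3) More widths.* The proof of (4) never uses that there are two widths. It applies unchanged to $S$ widths with weights summing to one, with $V=\delta/\min_ip_i$.

*4) Role of the objective.* The third convention in Sec. IV-A is a real restriction, both here and in [1]. Requiring it only on average over the channel would make both theorems false.

For example, take $K=2$, $p_1=1$, and $p_2=w_1=w_2=\frac12$, with $\theta=(a,b)$ and $\Xi_1=(1,0)$. Use the noiseless losses $F^k=\frac12a^2+\frac12(b+(-1)^k)^2$, and let $\mathsf D_2$ consist of one uniformly random device. Then $f_t=(a,b/2\pm1)$, whose channel average is the gradient of $F=a^2/2+b^2/4$. Assumptions 1–3 hold with $L=1$, $\mu=\frac12$, and $\delta=0$. Starting from $\theta_1=\theta^*=0$, both bounds would be zero, yet $F(\theta_2)-F^*=\frac14$.

## V. Concluding Remarks

On each coordinate, superposition training and successive decoding together compute one weighted average. This reduces the SlimFL-specific part of the convergence proof to a single inequality and at least halves the noise constant. Several local steps per round and fluctuating numbers of decoded segments lie outside the original theorem, and are natural next cases for the same approach.

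## References

[1] W. J. Yun, Y. Kwak, H. Baek, S. Jung, M. Ji, M. Bennis, J. Park, and J. Kim, "SlimFL: Federated learning with superposition coding over slimmable neural networks," arXiv:2203.14094, 2022.

[2] H. Baek, W. J. Yun, Y. Kwak, S. Jung, M. Ji, M. Bennis, J. Park, and J. Kim, "Joint superposition coding and training for federated learning over multi-width neural networks," in *Proc. IEEE INFOCOM*, 2022, arXiv:2112.02543.

[3] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, "On the convergence of FedAvg on non-IID data," in *Proc. ICLR*, 2020.

[4] H. Zhou, T. Lan, G. Venkataramani, and W. Ding, "Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction," in *Proc. NeurIPS*, 2023, arXiv:2310.08670.

[5] S. U. Stich, "Unified optimal analysis of the (stochastic) gradient method," arXiv:1907.04232, 2019.

[6] L. Bottou, F. E. Curtis, and J. Nocedal, "Optimization methods for large-scale machine learning," *SIAM Review*, vol. 60, no. 2, pp. 223–311, 2018.

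[7] H. Karimi, J. Nutini, and M. Schmidt, "The Polyak-Łojasiewicz paper: A 10-year retrospective," arXiv:2611.17745, 2026.

[8] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.

[9] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Statist.*, vol. 25, no. 3, pp. 463–483, 1954.

[10] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

## Appendix: Proof of Theorem 1

### A. Proof of Lemma 1

Let $e_{k,i}=\nabla F^k(\theta_t\odot\Xi_i,\zeta_t^k)-\nabla\bar F^k(\theta_t\odot\Xi_i)$, multiplied by $\Xi_i$ if the summands of (1) are. In either case, $\mathbb E_t\|e_{k,i}\|^2\le\sigma_k^2$.

By (1) and (3), $(f_t-\bar f_t)[j]$ is the average of the numbers $e_{k,i}[j]$, $k\in\mathsf D(j)$, with weights $w_i/|\mathsf D(j)|$. These weights sum to one and are at most $w_i/(Kp_2)$. Jensen's inequality gives

$$
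\big((f_t-\bar f_t)[j]\big)^2\le\frac1{Kp_2}\sum_{k=1}^K\sum_iw_i\,e_{k,i}[j]^2.
$$

Summing over $j$ and applying $\mathbb E_t$ yields the bound $\frac1{Kp_2}\sum_k\sigma_k^2=V$. ∎

### B. Proof of Lemma 2

Write $\eta=\eta_t$, $r=\theta_t-\theta^*$, and $g=\bar f_t=\nabla F(\theta_t)$. With $x=\theta_t$, subtract Assumption 2 at $y=\theta^*$ from Assumption 1 at $y=\theta_t-\eta g$. Since $L\eta\le1$,

$$
\begin{aligned}
0\le2\eta\big(F(\theta_t-\eta g)-F^*\big)&\le2\eta\langle g,r\rangle-\eta^2\|g\|^2-\mu\eta\|r\|^2\\
&=(1-\mu\eta)\|r\|^2-\|r-\eta g\|^2.
\end{aligned}
$$

Under $\mathbb E_t$, the vector $\theta_{t+1}-\theta^*=r-\eta f_t$ has mean $r-\eta g$ and, by Lemma 1, variance at most $\eta^2V$. Its second moment is therefore at most $(1-\mu\eta)\|r\|^2+\eta^2V$. Taking total expectations proves the lemma. ∎

### C. Completing the Proof of Theorem 1

The learning rates satisfy $\eta_1=1/L$ and $1/\eta_{t+1}=1/\eta_t+\mu/2$. Thus $\eta_t\le1/L$ and $1-\mu\eta_t\ge0$.

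Put $C=L\Delta_1+2V/\mu$, so that $\Delta_1\le C\eta_1$ and $V\le\mu C/2$. If $\Delta_t\le C\eta_t$, then Lemma 2 gives

$$
\Delta_{t+1}\le C\eta_t\Big(1-\frac{\mu\eta_t}2\Big)\le\frac{C\eta_t}{1+\mu\eta_t/2}=C\eta_{t+1}.
$$

Hence $\Delta_t\le C\eta_t$ for all $t$. Assumption 1 at $x=\theta^*$, where the gradient vanishes, now gives $\mathbb E[F(\theta_t)]-F^*\le\frac L2\Delta_t\le\frac L2C\eta_t$, which is (4). ∎
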